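# Sharp worst-agent turnpike bounds for linear-quadratic mean field control on symmetric graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far an individual agent can be from the turnpike in linear-quadratic graphon mean field control. Consider symmetric graphons with degrees at most one and values bounded by $M$, initial second moments at most one, and coefficients that are coercive and stabilizable for every graphon eigenvalue in $[-1,1]$. The label-averaged turnpike constant is then bounded independently of $M$. The largest possible root-mean-square distance of an agent from the turnpike, however, is $M^{1/p_*+o(1)}$. The number $p_*\in(2,\infty]$ is determined by the Hamiltonian system at *complex* values of the eigenvalue, and every value occurs. If the $L^2$ norm of the graphon is also bounded by a fixed $h>1$, the answer becomes $\exp((c_*+o(1))\log M/\log\log M)$, and we identify $c_*\ge0$. We also characterize the symmetric square-integrable graphons on which a label-uniform turnpike estimate holds for all coercive and stabilizable coefficients.

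## 1. Introduction

In a graphon mean field control (GMFC) problem, a planner steers a continuum of agents, labelled by $u\in I=[0,1]$, whose interactions are weighted by a kernel $G(u,v)$. The planner minimizes an average cost. Optimality therefore says little, a priori, about what happens to a small group of agents.

Turnpike theorems compare the optimum over a long horizon with a stationary optimum. For stochastic linear-quadratic (LQ) problems they are due to Sun, Wang and Yong [17], and mean field versions appear in [18, 4]. Bayraktar, Cao and Jian [3] treated square-integrable graphons. Under stabilizability and positivity hypotheses, they proved that the finite-horizon and ergodic optimal pairs satisfy
$$\int_I\mathbb E\big[|X_T^u(t)-X_\infty^u(t)|^2+|\alpha_T^u(t)-\alpha_\infty^u(t)|^2\big]du\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big).$$
In [3, Remark 5.2] they add that the estimate holds uniformly in $u$ when $G$ is bounded. That remark does not say how the constant depends on the bound, or whether boundedness can be dropped.

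Related uniform estimates have been studied in network control. Bamieh, Paganini and Dahleh [1] derived spatial decay of optimal feedbacks by continuing Riccati solutions analytically in a Fourier variable. Curtain and Sasane [5] gave a counterexample to an earlier claim on solving Riccati equations within a Banach algebra. On general networks, [16, 20] prove entrywise decay and sum it under a subexponential growth condition. These works give sufficient conditions or qualitative obstructions. We know of no earlier sharp growth rate for the worst agent.

This paper finds that rate for symmetric graphons in the full model of [3], including multiplicative noise. As an illustration, take $dX^u=\alpha^udt+dW^u$ with running cost
$$|X^u|^2+|\alpha^u|^2+8\Big|\int_IG(u,v)\,\mathbb E X^v\,dv\Big|^2 .$$
Let $G$ range over symmetric graphons with $0\le G\le M$ and all degrees equal to one, and let the initial second moments be at most one. The averaged turnpike constant stays bounded. The largest root-mean-square distance of an agent from the turnpike is $M^{1/4+o(1)}$.

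### 1.1. Main contributions and organization of the paper

Items (i) and (ii) concern symmetric graphons with $|G|\le M$ and $\int_I|G(u,v)|dv\le1$, under the coercivity and stabilizability Assumptions 1 and 2. Both are expressed through a critical set $\Sigma\subset\mathbb C$ that depends only on the coefficients.

(i) *The sharp exponent.* Measure the error in $L^p$ over the labels, $2\le p\le\infty$. The worst-case distance from the turnpike is $M^{(1/p_*-1/p)_++o(1)}$, and the exponential estimate holds with any larger exponent. Here $p_*$ is the threshold at which an explicit increasing family of convex sets $W_p$ begins to meet $\Sigma$. See Theorem 5.1.

(ii) *The sharp growth under an $L^2$ bound.* If also $\|G\|_{L^2}\le h$ for a fixed $h>1$, the worst case for $p=\infty$ is $\exp((c_*+o(1))\log M/\log\log M)$, where $c_*=\log_+(1/\operatorname{dist}(0,\Sigma))$. The graphons attaining it converge in $L^2$ to the constant graphon. See Theorem 5.3.

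(iii) *The exact replacement for boundedness.* Theorem 5.4 characterizes the symmetric $L^2$ graphons on which the label-uniform estimate holds for all coefficients that are coercive and stabilizable on the spectrum. No integrability condition weaker than boundedness suffices, even when all degrees equal one (Proposition 6.1).

Directed graphons are not treated, and the $o(1)$ terms are not determined.

Section 2 sets up the problems. Section 3 reduces both upper and lower bounds to norms of holomorphic functions of the graphon operator, and Section 4 estimates these norms. Section 5 contains the main results. Section 6 works out a scalar example.

### 1.2. Notation

A *graphon* is a real symmetric $G\in L^2(I\times I)$. Its degree at $u$ is $\int_I|G(u,v)|dv$. Its integral operator is $\mathbf G$, with spectrum $\operatorname{sp}(\mathbf G)$ on $L^2(I)$. For matrix-valued $f$, the operator $f(\mathbf G)$ is defined entrywise by the spectral theorem.

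For $M\ge1$, let $\mathcal G_M$ be the set of graphons with $|G|\le M$ and degrees at most one, almost everywhere. Their operators are contractions on every $L^p(I)$.

For a family $\xi=(\xi^u)$ of random vectors, $\|\xi\|_p$ is the $L^p(I)$ norm of $u\mapsto(\mathbb E|\xi^u|^2)^{1/2}$. Operator norms are written $\|\cdot\|_{r\to p}$. The open unit disc is $\mathbb D$, and $\top$ denotes transposition without conjugation. Constants $K$ may change from line to line.

## 2. Finite-horizon and ergodic control problems

### 2.1. Problem setup

We use the probability space, initial states and admissible controls of [3, Section 2]. States lie in $\mathbb R^d$, controls lie in $\mathbb R^m$, and the $W^u$ are independent scalar Brownian motions. With $\bar X^u=\mathbb EX^u$, the dynamics are
$$\begin{aligned}dX^u={}&\big(AX^u+\bar A\bar X^u+\tilde A(\mathbf G\bar X)^u+B\alpha^u+b\big)dt\\&+\big(CX^u+\bar C\bar X^u+\tilde C(\mathbf G\bar X)^u+D\alpha^u+\sigma\big)dW^u,\qquad X^u(0)=\xi^u.\end{aligned}$$
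The cost $J_T$ is the integral over $[0,T]\times I$ of the expectation of
$$\langle X,QX\rangle+2\langle\alpha,SX\rangle+\langle\alpha,R\alpha\rangle+\langle\bar X,\bar Q\bar X\rangle+\langle\bar X,\tilde Q\mathbf G\bar X\rangle+\langle\mathbf G\bar X,\check Q\mathbf G\bar X\rangle .$$
The coefficients are constant, and $Q,\bar Q,\tilde Q,\check Q,R$ are symmetric.

**Assumption 1.** We have $R>0$ and $Q-S^\top R^{-1}S>0$, and the system $dX=(AX+B\alpha)dt+(CX+D\alpha)dW$ is mean-square stabilizable.

Consider the Riccati equation
$$\dot P_T+A^\top P_T+P_TA+C^\top P_TC+Q=\Theta_T^\top(R+D^\top P_TD)\Theta_T,\qquad P_T(T)=0,$$
where $\Theta_T=-(R+D^\top P_TD)^{-1}(B^\top P_T+D^\top P_TC+S)$. The following facts hold under Assumption 1; see [17] and [18, Lemmas 2.1–2.3]. The equation has a solution $P_T(t)\ge0$ on $(-\infty,T]$, which depends only on $T-t$. The stationary equation has a unique solution $P>0$, whose feedback $\Theta$ is mean-square stabilizing. For some $\lambda_0>0$,
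$$\|P_T(t)-P\|+\|\Theta_T(t)-\Theta\|\le Ke^{-\lambda_0(T-t)}.\tag{2.1}$$

### 2.2. The Hamiltonian system and the critical set

As in the spectral approach to graphon control [9], replace $\mathbf G$ by a scalar $z$. We allow $z$ to be complex. Put
$$A_z=A+\bar A+z\tilde A,\qquad C_z=C+\bar C+z\tilde C,\qquad Q_z=Q+\bar Q+z\tilde Q+z^2\check Q,$$
$$\mathcal R=R+D^\top PD,\qquad S_z=S+D^\top PC_z,$$
$$\hat A_z=A_z-B\mathcal R^{-1}S_z,\qquad\hat B=B\mathcal R^{-1}B^\top,\qquad \hat Q_z=Q_z+C_z^\top PC_z-S_z^\top\mathcal R^{-1}S_z,$$
and
$$H(z)=\begin{pmatrix}\hat A_z&-\hat B\\-\hat Q_z&-\hat A_z^\top\end{pmatrix},\qquad\eta(z)=\begin{pmatrix}b-B\mathcal R^{-1}D^\top P\sigma\\(S_z^\top\mathcal R^{-1}D^\top-C_z^\top)P\sigma\end{pmatrix}.$$
Write $H_T(t,z)$ and $\eta_T(t,z)$ for the same expressions with $P_T(t)$ in place of $P$. All of these are polynomials in $z$. Vectors of $\mathbb C^{2d}$ are written $w=(x,y)$.

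**Definition 2.1.** A real number $z$ is *regular* if $(A_z,B)$ is stabilizable and $Q_z-S^\top R^{-1}S>0$. A complex number $z$ is *resonant* if $H(z)$ has an eigenvalue on $i\mathbb R$. It is *conjugate* if, for some $T>0$, the problem
$$\dot w=H_T(t,z)w,\qquad x(0)=0,\quad y(T)=0$$
has a nonzero solution. The *critical set* $\Sigma$ consists of all resonant and conjugate points.

We only consider graphons whose spectrum consists of regular points. Assumptions 1 and 2 of [3] imply this, as one sees by testing them on approximate eigenfunctions of $\mathbf G$. The next assumption requires it of every $G\in\mathcal G_M$.

**Assumption 2.** Every $z\in[-1,1]$ is regular.

Let $z$ be regular. For real $x$, the number $\langle x,\hat Q_zx\rangle$ is the minimum over $a$ of
$$\langle x,Q_zx\rangle+2\langle a,Sx\rangle+\langle a,Ra\rangle+|P^{1/2}(C_zx+Da)|^2.$$
Hence
$$\hat Q_z\ge Q_z-S^\top R^{-1}S>0,\tag{2.2}$$
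and the same holds with $P_T(t)$ in place of $P$. By classical LQ theory, the equation
$$\hat A_z^\top\Pi+\Pi\hat A_z-\Pi\hat B\Pi+\hat Q_z=0\tag{2.3}$$
has a symmetric solution $\Pi(z)$ for which
$$L(z)=A_z+BF(z),\qquad F(z)=-\mathcal R^{-1}\big(S_z+B^\top\Pi(z)\big)$$
defines a Hurwitz matrix $L(z)$. The stable subspace of $H(z)$ is the graph of $\Pi(z)$, and
$$\det(\mu-H(z))=\det(\mu-L(z))\det(\mu+L(z)).\tag{2.4}$$

### 2.3. Optimal pairs and turnpike constants

Write $X=x+\check X$ and $\alpha=a+\check\alpha$, where $x$ and $a$ are the means, and put $\varsigma=C_{\mathbf G}x+Da+\sigma$. Itô's formula for $\langle\check X,P_T\check X\rangle$ shows that, up to a term independent of the control, $J_T$ equals
$$\int_0^T\Big(\big\|(R+D^\top P_TD)^{1/2}(\check\alpha-\Theta_T\check X)\big\|_2^2+\langle x,Q_{\mathbf G}x\rangle+2\langle a,Sx\rangle+\langle a,Ra\rangle+\langle\varsigma,P_T\varsigma\rangle\Big)dt,$$
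with inner products in $L^2(I)$. The last four terms define a uniformly convex deterministic problem.

Thus the optimal pair $(X_T,\alpha_T)$ is determined by the solution $w_T=(x_T,y_T)$ of
$$\dot w_T=H_T(t,\mathbf G)w_T+\eta_T(t,\mathbf G)\mathbf 1,\qquad x_T(0)=\mathbb E\xi,\quad y_T(T)=0,\tag{2.5}$$
through the relations
$$\begin{aligned}a_T&=-\mathcal R^{-1}(S_{\mathbf G}x_T+B^\top y_T+D^\top P_T\sigma),\qquad\alpha_T=a_T+\Theta_T\check X_T,\\d\check X_T^u&=(A+B\Theta_T)\check X_T^udt+\big((C+D\Theta_T)\check X_T^u+\varsigma_T^u\big)dW^u.\end{aligned}\tag{2.6}$$
In (2.6), $\mathcal R$ and $S_{\mathbf G}$ are formed with $P_T(t)$.

The *ergodic pair* $(X_\infty,\alpha_\infty)$ is defined by the same equations with $P$ in place of $P_T$, and with the terminal condition replaced by boundedness of $w_\infty$ in $L^2(I)$ on $[0,\infty)$. The description of the stable subspace shows that it exists and is unique. Under the hypotheses of [3] it is the pair constructed there. Indeed, in their notation, $(\bar X_\infty,(\bar\Pi+\boldsymbol\Lambda)\bar X_\infty+p)$ is such a bounded solution.

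For $p\in[2,\infty]$ and $\lambda\ge0$, put $\varpi(t)=e^{-\lambda t}+e^{-\lambda(T-t)}$ and
$$\mathcal K_p(G,\lambda)=\sup\frac{\|X_T(t)-X_\infty(t)\|_p+\|\alpha_T(t)-\alpha_\infty(t)\|_p}{\varpi(t)}.$$
The supremum runs over $T>0$, $t\in[0,T]$, and initial states $\xi_1,\xi_2$ of the two pairs with $\|\xi_i\|_p\le1$.

The case $p=2$ corresponds to [3, Theorem 5.1], and $p=\infty$ to [3, Remark 5.2]. Clearly $\mathcal K_p(G,\lambda)\ge\mathcal K_p(G,0)\ge1$. The number $2\mathcal K_p(G,0)$ is the supremum of the distance from the turnpike.

## 3. Estimates for the complex Hamiltonian system

Assumption 1 holds throughout this section.

### 3.1. Bounds uniform in the horizon

Call $z\notin\Sigma$ *nondegenerate* if neither of the following problems has a nonzero bounded solution:
$$\dot w=H(z)w\ \text{ on }[0,\infty),\qquad x(0)=0,\tag{3.1}$$
$$\dot w=H_0(t,z)w\ \text{ on }(-\infty,0],\qquad y(0)=0.\tag{3.2}$$

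**Lemma 3.1.** *Every regular point is nondegenerate.*

*Proof.* Identity (2.4) excludes resonance. Problem (3.1) has only the zero bounded solution because the stable subspace is a graph.

By (2.2), real solutions of $\dot w=H_T(t,z)w$ satisfy $\frac d{dt}\langle x,y\rangle\le-c|x|^2$ with $c>0$. If $x(0)=y(T)=0$, integration gives $x\equiv0$. Then $w(T)=0$, so $w\equiv0$. Thus $z$ is not conjugate.

For a bounded solution of (3.2), the same inequality gives $\int|x|^2dt<\infty$. Hence $x(t_k)\to0$ along some sequence $t_k\to-\infty$. Integrating over $[t_k,0]$ again yields $x\equiv0$ and $w\equiv0$. ∎

Call an open set $U\subset\mathbb C\setminus\Sigma$ *admissible* if each of its components contains a regular point.

**Proposition 3.2.** *Every regular point has a neighborhood disjoint from $\Sigma$. If $U$ is admissible and $V\subset U$ is compact, there is $K$ such that, for all sufficiently small $\lambda\ge0$,*
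$$\max_{[0,T]}\frac{|w|}{\varpi}\le K\Big(\max_{[0,T]}\frac{|\dot w-H_T(\cdot,z)w|}{\varpi}+|x(0)|+|y(T)|\Big)\tag{3.3}$$
*for all $T>0$, $z\in V$ and $w\in C^1([0,T];\mathbb C^{2d})$.*

*Proof.* Write $\mathcal D_T(z)w=(\dot w-H_T(\cdot,z)w,\,x(0),\,y(T))$. We first treat $\lambda=0$.

*Step 1.* We claim that (3.3) holds on a neighborhood of any nondegenerate point $z_0$. Otherwise there are $z_k\to z_0$, horizons $T_k$, functions $w_k$ and times $t_k$ with
$$\max|w_k|=|w_k(t_k)|=1,\qquad\mathcal D_{T_k}(z_k)w_k\to0\ \text{ uniformly}.$$
Along a subsequence, $t_k\to t_-$ and $T_k-t_k\to t_+$ in $[0,\infty]$. The functions $w_k(t_k+\cdot)$, extended by constants, are equi-Lipschitz. A further subsequence converges locally uniformly to a bounded $w$ with $|w(0)|=1$.

Use (2.1) to pass to the limit in the equation. There are four cases.

- If both $t_\pm$ are finite, then $z_0$ is conjugate. When both vanish, we get $w(0)=0$ instead.
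- If only $t_-$ is finite, a translate of $w$ solves (3.1).
- If only $t_+$ is finite, a translate of $w$ solves (3.2).
- If both are infinite, then $w$ solves $\dot w=H(z_0)w$ on $\mathbb R$, so $z_0$ is resonant.

Each case is a contradiction, which proves the claim. The estimate excludes conjugate points near $z_0$, and the resonant set is closed. With Lemma 3.1, this gives the first assertion.

*Step 2.* Let $z\in U$. The matrix $H(z)$ has no imaginary eigenvalue and is similar to $-H(z)^\top$. Its stable and unstable subspaces therefore have dimension $d$.

On either half-line, the map $w\mapsto\dot w-H(z)w$ from $C^1_b$ to $C_b$ is thus onto, with a kernel of dimension $d$. Appending $d$ boundary values gives a Fredholm operator of index zero. Multiplication by $H_0(\cdot,z)-H(z)$ is compact from $C_b^1$ to $C_b$, by (2.1) and the Arzelà–Ascoli theorem.

Hence (3.1) and (3.2) define holomorphic families of Fredholm operators of index zero on $U$. They are invertible at regular points, by Lemma 3.1. The analytic Fredholm theorem [10, Section XI.8] states that a holomorphic Fredholm family on a connected open set, if invertible at one point, is invertible off a discrete subset. So the degenerate points are discrete in $U$.

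*Step 3.* Since $U$ has no conjugate points, $\mathcal D_T(z)^{-1}$ exists and is holomorphic on $U$ for each $T$. Surround a degenerate point by a small circle of nondegenerate points. Step 1 bounds $\mathcal D_T(z)^{-1}$ on this circle, uniformly in $T$. The maximum principle gives the same bound inside. Compactness of $V$ now proves (3.3) for $\lambda=0$.

*Step 4.* As in [11], apply this estimate to $w/\varpi$. Since $|\dot\varpi|\le\lambda\varpi$, the extra term is absorbed for small $\lambda$. The boundary terms are controlled because $\varpi(0),\varpi(T)\ge1$. ∎

**Lemma 3.3.** *Let $U$ be admissible, and put $w^*=-H^{-1}\eta$ on $U$. For $T\in(0,\infty]$ there are functions $\Phi_T(t,z)$ and $v_T(t,z)$, holomorphic in $z\in U$, such that*
$$w_T(t)=w^*(\mathbf G)\mathbf 1+\Phi_T(t,\mathbf G)\mathbb E\xi+v_T(t,\mathbf G)\mathbf 1\tag{3.4}$$
*whenever $\operatorname{sp}(\mathbf G)\subset U$ consists of regular points. On each compact $V\subset U$ we have $|\Phi_T|+|v_T|\le K\varpi$, with $K,\lambda>0$ independent of $T$. Here $\varpi=e^{-\lambda t}$ if $T=\infty$.*

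*Proof.* For finite $T$, let $\Phi_T$ be the matrix solution of $\dot w=H_Tw$ with $x(0)=I_d$ and $y(T)=0$. Let $v_T$ solve
$$\dot v-H_Tv=(H_T-H)w^*+\eta_T-\eta,$$
with boundary values $-x^*$ at time $0$ and $-y^*$ at time $T$. By (2.1) and (3.3), both satisfy the stated bound. Formula (3.4) then solves (2.5).

By the theorems of Montel and Arzelà–Ascoli, both functions converge locally uniformly in $(t,z)$ along some sequence $T\to\infty$. The limits $\Phi_\infty,v_\infty$ solve $\dot w=H(z)w$ and inherit the bounds and initial conditions. ∎

For regular $z$, uniqueness of bounded solutions gives
$$\Phi_\infty(t,z)=\begin{pmatrix}I_d\\\Pi(z)\end{pmatrix}e^{tL(z)}.\tag{3.5}$$

### 3.2. Reduction to functions of the graphon operator

**Proposition 3.4.** *Let $U$ be admissible, $V\subset U$ compact, and $p\in[2,\infty]$. Suppose that $\operatorname{sp}(\mathbf G)\subset V$ consists of regular points, that $\|\mathbf G\|_{p\to p}\le c$, and that*
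$$\|f(\mathbf G)\|_{p\to p}\le\kappa\max_V|f|\qquad\text{for all $f$ holomorphic on }U.\tag{3.6}$$
*Then $\mathcal K_p(G,\lambda)\le K\kappa$, where $K,\lambda>0$ depend only on the coefficients, $U$, $V$ and $c$.*

*Proof.* Taking $f=1$ shows that $\kappa\ge1$. Lemma 3.3 gives $\|w_T-w_\infty\|_p\le K\kappa\varpi$ and $\|w_\infty\|_p\le K\kappa$. By (2.1) and (2.6),
$$\|a_T-a_\infty\|_p+\|\varsigma_T-\varsigma_\infty\|_p\le K\kappa\varpi,\qquad\|\varsigma_\infty\|_p\le K\kappa .$$

For the fluctuations we use the Lyapunov argument of [3], one label at a time. Let $\bar P>0$ solve
$$\bar P(A+B\Theta)+(A+B\Theta)^\top\bar P+(C+D\Theta)^\top\bar P(C+D\Theta)=-I_d.$$
Suppose that $dZ^u=((A+B\Theta_T)Z^u+f^u)dt+((C+D\Theta_T)Z^u+g^u)dW^u$. Itô's formula and Young's inequality give $\mu>0$ with
$$\tfrac d{dt}\mathbb E\langle Z^u,\bar PZ^u\rangle\le\big(-\mu+Ke^{-\lambda_0(T-t)}\big)\mathbb E\langle Z^u,\bar PZ^u\rangle+K\,\mathbb E\big(|f^u|^2+|g^u|^2\big).$$
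Grönwall's inequality, followed by Minkowski's inequality in $L^{p/2}(I)$, yields
$$\|Z(t)\|_p^2\le Ke^{-\mu t}\|Z(0)\|_p^2+K\int_0^te^{-\mu(t-s)}\big(\|f(s)\|_p^2+\|g(s)\|_p^2\big)ds.\tag{3.7}$$
The same holds with $\Theta$ in place of $\Theta_T$. Hence $\|\check X_\infty\|_p\le K\kappa$.

Now take $Z=\check X_T-\check X_\infty$. Then
$$f=B(\Theta_T-\Theta)\check X_\infty,\qquad g=D(\Theta_T-\Theta)\check X_\infty+\varsigma_T-\varsigma_\infty,$$
and both have norm at most $K\kappa\varpi$. Since $\varpi(s)\le e^{\lambda(t-s)}\varpi(t)$ for $s\le t$, estimate (3.7) gives $\|Z\|_p\le K\kappa\varpi$ once $2\lambda<\mu$. Finally,
$$\alpha_T-\alpha_\infty=a_T-a_\infty+\Theta_TZ+(\Theta_T-\Theta)\check X_\infty$$
obeys the same bound. ∎

For the converse, call a scalar function *tame* if it is holomorphic near $[-1,1]$ and is either algebraic or meromorphic on $\mathbb C$.

**Proposition 3.5.** *Let Assumption 2 hold. Let $\Omega$ be a convex open set that contains $0$ and meets $\Sigma$. Then there are $K$ and a tame function $f$, whose germ at $0$ has no holomorphic extension to $\Omega$, such that*
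$$\|f(\mathbf G)\|_{p\to p}\le K\,\mathcal K_p(G,0)\qquad\text{for all }p\in[2,\infty],\ M\ge1,\ G\in\mathcal G_M.\tag{3.8}$$

*Proof.* Use Lemma 3.3 on a small neighborhood of $[-1,1]$. Compare the optimal pairs started from a deterministic $\phi$ with $\|\phi\|_p\le1$, and from $0$, to the same ergodic pair. Their difference has norm at most $4\mathcal K_p(G,0)$. The difference of their mean states is $\Phi_T^x(t,\mathbf G)\phi$, where $\Phi_T^x$ is the upper block of $\Phi_T$. So the entries of $\Phi^x_T(t,\cdot)$ satisfy (3.8), with a constant independent of $t$ and $T$. The same applies to the mean controls.

Let $T\to\infty$ along the sequence of Lemma 3.3. The $L^p$ norm is lower semicontinuous under $L^2$ convergence. By (3.5), the entries of $F$ and of $e^{tL}$ therefore satisfy (3.8), uniformly in $t$. Taking Laplace transforms, so do the entries of $(\mu-L)^{-1}$ for each $\mu$ with $\operatorname{Re}\mu>0$.

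*Case 1: $\Omega$ contains a conjugate point $z_0$, with horizon $T$.* Let $\mathcal X_T(z)$ be the matrix that sends $x(T)$ to $x(0)$ along solutions of $\dot w=H_T(t,z)w$ with $y(T)=0$. It is entire, invertible on $[-1,1]$, and singular at $z_0$. Hence some entry of $\Phi_T^x(T,\cdot)=\mathcal X_T^{-1}$ is tame and has a pole at $z_0$.

*Case 2: $\Omega$ contains a resonant point $z_0$.* For $z\in[-1,1]$, the linearization of the polynomial system (2.3) at $\Pi(z)$ is the invertible map $Y\mapsto L^\top Y+YL$. So $\Pi$ is holomorphic near $[-1,1]$ and algebraic. The entries of $F$ and $(\mu-L)^{-1}$ are therefore tame.

If $F$ does not extend to $\Omega$, we are done. Otherwise $L=A_z+BF$ extends, and (2.4) persists on $\Omega$. Thus $\det(\mu_0-L(z_0))=0$ for some $\mu_0\in i\mathbb R$. The function $\det(\mu_0-L(\cdot))$ is not identically zero, since $L(0)$ is Hurwitz. By Rouché's theorem, $\det(\mu-L(\cdot))$ vanishes somewhere in $\Omega$ for some $\mu$ near $\mu_0$ with $\operatorname{Re}\mu>0$. Some entry of $(\mu-L)^{-1}$ then fails to extend. ∎

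## 4. Norms of functions of the graphon operator

### 4.1. Resolvent estimates

For $s,r\ge0$, let $E(s,r)$ be the closed filled ellipse with boundary
$$\{\cosh(r+it)/\cosh s:t\in\mathbb R\}.$$
Its semi-axes are $\cosh r/\cosh s$ and $\sinh r/\cosh s$. For $2\le p<\infty$, put
$$\theta_p=1-\frac2p,\qquad W_p=\bigcup_{s\ge0}E(s,\theta_ps).$$
These compact sets increase with $p$. Comparing semi-axes gives
$$W_2=[-1,1],\qquad W_p\subset\{|\operatorname{Im}z|\le\theta_p\},\qquad\bigcup_pW_p=\mathbb D\cup\{\pm1\},$$
and
$$W_p\setminus\{\pm1\}\subset\bigcup_{s>0}\operatorname{int}E(s,\theta_rs)\qquad(p<r).\tag{4.1}$$

The individual ellipses are familiar as $\ell^p$ spectra of regular trees [7]. Unions of ellipses describe numerical ranges of $2\times2$ matrices on $\ell^p$, which need not be convex [14]. Our union is convex.

**Lemma 4.1.** *The set $W_p$ is convex.*

*Proof.* We may assume $\theta=\theta_p\in(0,1)$. Put $\tau=\sinh^2s$ and $g(\tau)=\sinh^2(\theta s)$. The derivative $g'(\tau)=\theta\sinh(2\theta s)/\sinh(2s)$ is strictly decreasing, so $g$ is strictly concave.

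The squared support function of $E(s,\theta s)$ in the direction $e^{i\varphi}$ is
$$\frac{g(\tau)+\cos^2\varphi}{1+\tau}.$$
Let $c>0$ be its maximum over $\tau\ge0$. The maximizer is unique, because it maximizes the strictly concave function $g(\tau)+\cos^2\varphi-c(1+\tau)$. The corresponding ellipse has a single support point in this direction. This is clear if $s>0$, and if $s=0$ it follows from $\cos^2\varphi=c>0$.

Each supporting line of the convex hull therefore meets $W_p$, and hence the hull, in exactly one point. So the boundary of the hull lies in $W_p$. Since $W_p$ is star-shaped about $0$, it equals its hull. ∎

The next proof uses the reduction to two points from [13, 12].

**Lemma 4.2.** *If $G\in\mathcal G_M$, $2\le p<\infty$ and $\zeta\notin W_p$, then $\|(\zeta-\mathbf G)^{-1}\|_{p\to p}\le1/\operatorname{dist}(\zeta,W_p)$.*

*Proof.* Let $\phi$ be complex-valued with $\|\phi\|_p=1$, and put $\phi^*=\bar\phi|\phi|^{p-2}$. By symmetry,
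$$\int_I(\mathbf G\phi)\phi^*=\frac12\iint G(u,v)\big[\phi(v)\phi^*(u)+\phi(u)\phi^*(v)\big]\,du\,dv .$$
The bracket vanishes if $\phi(u)\phi(v)=0$. Otherwise write $\phi(u)/\phi(v)=e^{2s/p-it}$ with $s,t$ real. The bracket then equals
$$\big(|\phi(u)|^p+|\phi(v)|^p\big)\frac{\cosh(\theta_ps+it)}{\cosh s}.$$
The measure $\frac12|G(u,v)|(|\phi(u)|^p+|\phi(v)|^p)\,du\,dv$ has mass at most one. Since $W_p=-W_p$ is convex, the integral lies in $W_p$.

Hölder's inequality now gives $\|(\zeta-\mathbf G)\phi\|_p\ge\operatorname{dist}(\zeta,W_p)$. Invertibility holds for large $|\zeta|$, and this bound propagates it through the connected set $\mathbb C\setminus W_p$. ∎

Under an $L^2$ bound we interpolate at the largest eigenvalues, a device from the theory of Krylov methods [15]. Put $\ell(M)=\log M/\log\log M$ for $M\ge16$.

**Lemma 4.3.** *Fix $r\in(0,1)$, $\delta>0$ and $h\ge1$. As $M\to\infty$,*
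$$\|(\zeta-\mathbf G)^{-1}\|_{\infty\to\infty}\le r^{-(1+o(1))\ell(M)},$$
*uniformly over $G\in\mathcal G_M$ with $\|G\|_{L^2}\le h$, and over $\zeta$ with $|\zeta|\ge r$ and $\operatorname{dist}(\zeta,[-1,1])\ge\delta$.*

*Proof.* List the eigenvalues of $\mathbf G$ with multiplicity so that $|\nu_1|\ge|\nu_2|\ge\cdots$. Then $|\nu_j|\le h/\sqrt j$. Put $\nu_0=0$ and $\pi_k(z)=\prod_{j=0}^{k-1}(z-\nu_j)$. Newton's interpolation identity gives
$$(\zeta-\mathbf G)^{-1}=\sum_{k=0}^n\frac{\pi_k(\mathbf G)}{\pi_{k+1}(\zeta)}+\frac{\mathbf G\prod_{j=1}^n(\mathbf G-\nu_j)}{\pi_{n+1}(\zeta)}(\zeta-\mathbf G)^{-1}.$$
From $|\zeta-\nu_j|\ge\max(\delta,r-h/\sqrt j)$ we obtain $|\pi_{k+1}(\zeta)|\ge r^{k+1}e^{-K\sqrt k}$. Moreover,
$$\|\pi_k(\mathbf G)\|_{\infty\to\infty}\le\prod_{j<k}(1+|\nu_j|)\le e^{2h\sqrt k},\qquad\|\mathbf G\|_{2\to\infty}\le\sqrt M.$$
The product $\prod_{j=1}^n(z-\nu_j)$ vanishes at the first $n$ eigenvalues. On the rest of the spectrum its modulus is at most $\prod_{j=1}^n2|\nu_j|\le(2h)^n/\sqrt{n!}$. Therefore
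$$\|(\zeta-\mathbf G)^{-1}\|_{\infty\to\infty}\le Kr^{-n}e^{K\sqrt n}\Big(1+\frac{\sqrt M(2h)^n}{\sqrt{n!}}\Big).$$
Take the least $n$ with $n!\ge M(2h)^{2n}$. By Stirling's formula, $n\sim\ell(M)$. ∎

### 4.2. Birth-and-death graphons

Fix $q>1$ and $n\ge2$. Partition $I$ into intervals $I_1,\dots,I_n$ with $|I_j|$ proportional to $q^{-j}$. Let $N$ be the stochastic $n\times n$ matrix with nonzero entries
$$N_{11}=N_{j+1,j}=\frac q{1+q},\qquad N_{nn}=N_{j,j+1}=\frac1{1+q}.$$
Define $G_{n,q}=N_{ij}/|I_j|$ on $I_i\times I_j$. This graphon is symmetric and nonnegative, with all degrees equal to one. It is bounded by
$$M_{n,q}=|I_n|^{-1}=1+q+\dots+q^{n-1}.$$
Its operator acts on step functions as $N$ and vanishes on their orthogonal complement. Testing on $\mathbf 1_{I_1}$ gives
$$\|f(\mathbf G_{n,q})\|_{p\to p}\ge M_{n,q}^{-1/p}\Delta_{n,q}(f),\qquad\Delta_{n,q}(f):=\max\big(|f(N)_{n-1,1}|,|f(N)_{n,1}|\big).\tag{4.2}$$

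The matrix $N$ fixes constants. On successive differences it acts as the tridiagonal Toeplitz matrix with zero diagonal and off-diagonal entries $q/(1+q)$ and $1/(1+q)$. Hence $\det(z-N)=(z-1)\chi_n(z)$, where
$$\chi_n(z)=\prod_{k=1}^{n-1}\Big(z-c_q\cos\frac{k\pi}n\Big),\qquad c_q=\frac{2\sqrt q}{1+q}.$$
In particular,
$$\|G_{n,q}-1\|_{L^2}^2\le nc_q^2\le4n/q.\tag{4.3}$$
By Cramer's rule, the $(n,1)$ entry of $(z-N)^{-1}$ is $(q/(1+q))^{n-1}/\det(z-N)$. So, for $f$ holomorphic near $[-1,1]$,
$$2\Delta_{n,q}(f)\ge\big|[(N-1)f(N)]_{n1}\big|=\Big(\frac q{1+q}\Big)^{n-1}\Big|\frac1{2\pi i}\oint\frac{f(z)}{\chi_n(z)}dz\Big|,\tag{4.4}$$
where the contour surrounds $[-c_q,c_q]$.

We also need singularity analysis [8, Theorems VI.5 and VII.8]. Suppose that $\sum_{k\ge0}g_k\zeta^k$ has radius of convergence $\rho\in(0,\infty)$, and that its singularities on $|\zeta|=\rho$ are finitely many poles or algebraic branch points. Then
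$$g_k=\rho^{-k}k^\beta\Big(\sum_{j=1}^Jb_j\omega_j^k+o(1)\Big),$$
with $\beta\in\mathbb R$, $J\ge1$, $b_j\ne0$, and distinct $\omega_j$ of modulus one. The Vandermonde matrix of the $\omega_j$ is invertible, so the sum cannot be small at $J$ consecutive indices. Thus, for some $c>0$,
$$|g_k|\le K\rho^{-k}k^\beta\quad(k\ge1),\qquad|g_k|\ge c\rho^{-k}k^\beta\quad(k\in\mathcal N),\tag{4.5}$$
where $\mathcal N$ is an infinite set of integers with bounded gaps.

**Proposition 4.4.** *Let $f$ be tame. Each of the following bounds holds for all $n$ in some infinite set with bounded gaps.*

(a) *Let $2<r<\infty$, $s>0$ and $q=e^{2s}$. If the germ of $f$ at $0$ does not extend holomorphically to $\operatorname{int}E(s,\theta_rs)$, then $\Delta_{n,q}(f)\ge q^{n/r}$.*

(b) *Let $0<r<1$. If the germ does not extend holomorphically to $r\mathbb D$, then $\Delta_{n,\,n\log n}(f)\ge r^{-n}$.*

*Proof.* (a) Here $c_q=1/\cosh s$. The map $z=\frac{c_q}2(\zeta+\zeta^{-1})$ sends $\{1<|\zeta|<e^{\theta_rs}\}$ conformally onto $\operatorname{int}E(s,\theta_rs)\setminus[-c_q,c_q]$. Near $|\zeta|=1$, expand
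$$f(z)(\zeta-\zeta^{-1})^2=\sum_{k\in\mathbb Z}g_k\zeta^k.$$
The part with $k<0$ is holomorphic on $|\zeta|\ge1$. The part with $k\ge0$ has radius of convergence $\rho>1$. We must have $\rho<e^{\theta_rs}$, since otherwise $f$ would extend. As $f$ is tame, (4.5) applies.

We have $\chi_n(z)=(c_q/2)^{n-1}(\zeta^n-\zeta^{-n})/(\zeta-\zeta^{-1})$. Substituting in (4.4) gives
$$2\Delta_{n,q}(f)\ge\frac{c_q}2\,q^{(n-1)/2}\,|g_n+g_{3n}+g_{5n}+\cdots|.$$
For large $n\in\mathcal N$ the first term dominates, so $\Delta_{n,q}(f)\ge c'(e^s/\rho)^nn^\beta$ with $c'>0$. The claim follows from $e^s/\rho>e^{(1-\theta_r)s}=q^{1/r}$.

(b) Let $f=\sum f_kz^k$ have radius of convergence $\rho<r$, so that (4.5) applies to $(f_k)$. Take $q=n\log n$. Then $nc_q^2\to0$ and $(q/(1+q))^{n-1}\to1$. Pairing opposite roots gives
$$\frac{z^{n-1}}{\chi_n(z)}=\prod_{1\le k<n/2}\Big(1-\frac{c_q^2\cos^2(k\pi/n)}{z^2}\Big)^{-1}=1+\sum_{l\ge1}e_{n,l}z^{-2l},\qquad e_{n,l}\ge0.$$
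For large $n$, the normalized integral in (4.4) therefore equals $f_{n-2}+\sum_{l\ge1}e_{n,l}f_{n-2+2l}$. By (4.5), the modulus of the sum is at most
$$K\rho^{-n}n^\beta\sum_{l\ge1}e_{n,l}(2/\rho)^{2l}\le K\rho^{-n}n^\beta\Big((1-4c_q^2/\rho^2)^{-n}-1\Big)=o(\rho^{-n}n^\beta).$$
So $f_{n-2}$ dominates when $n-2\in\mathcal N$ is large. Since $\rho<r$, the claim follows. ∎

## 5. Main results

Under Assumptions 1 and 2, define
$$p_*=\sup\{p\in[2,\infty):W_p\cap\Sigma=\emptyset\},\qquad r_*=\min\{1,\operatorname{dist}(0,\Sigma)\},\qquad c_*=\log(1/r_*).$$
By Proposition 3.2, some convex open neighborhood $U_0$ of $[-1,1]$ misses $\Sigma$. Hence $p_*>2$ and $r_*>0$. Each of the conditions $p_*<\infty$ and $c_*>0$ is equivalent to $\Sigma\cap\mathbb D\ne\emptyset$.

### 5.1. The sharp exponent

**Theorem 5.1.** *Let Assumptions 1 and 2 hold. Let $p\in[2,\infty]$, $\gamma=(1/p_*-1/p)_+$ and $\varepsilon>0$.*

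(i) *There are $K,\lambda>0$ such that $\mathcal K_p(G,\lambda)\le KM^{\gamma+\varepsilon}$ for all $M\ge1$ and $G\in\mathcal G_M$. If $p<p_*$, this also holds with $\varepsilon=0$, so the bound is independent of $M$.*

(ii) *For every sufficiently large $M$, there is a nonnegative step graphon $G\in\mathcal G_M$, with all degrees equal to one, such that $\mathcal K_p(G,0)\ge M^{\gamma-\varepsilon}$.*

*In particular, $\sup_{G\in\mathcal G_M}\mathcal K_p(G,0)=M^{\gamma+o(1)}$.*

*Proof.* (i) Choose $2\le r<r'<p_*$ with $r\le p$ and $1/r-1/p\le\gamma+\varepsilon$. If $p<p_*$, take $r=p$. The set $U=U_0\cup\operatorname{int}W_{r'}$ is connected and misses $\Sigma$, so it is admissible. By (4.1) it contains $W_r$. Let $V\subset U$ be a closed $\delta$-neighborhood of $W_r$.

For $f$ holomorphic on $U$, write $f(z)=f(0)+zf_1(z)$. Cauchy's formula on $\partial V$ and Lemma 4.2 give
$$\|f_1(\mathbf G)\|_{r\to r}\le K\max_V|f|.$$
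Hölder's inequality gives $\|\mathbf G\|_{r\to\infty}\le M^{1/r}$. Since $\|\mathbf G\|_{r\to r}\le1$, it follows that $\|\mathbf G\|_{r\to p}\le M^{1/r-1/p}$. Also $\|\phi\|_r\le\|\phi\|_p$. Thus (3.6) holds with $\kappa=KM^{1/r-1/p}$, and Proposition 3.4 applies.

(ii) If $\gamma=0$, take $G\equiv1$. Otherwise choose a finite $r>p_*$ with $1/r-1/p>\gamma-\varepsilon$. By (4.1), there is $s>0$ such that $\Omega=\operatorname{int}E(s,\theta_rs)$ meets $\Sigma$. Put $q=e^{2s}$, and take $f$ from Proposition 3.5.

By (3.8), (4.2) and Proposition 4.4(a), there is $c>0$ with
$$\mathcal K_p(G_{n,q},0)\ge c\,q^{n(1/r-1/p)}$$
for all $n$ in an infinite set with bounded gaps. Take the largest such $n$ with $M_{n,q}\le M$. Then $q^n$ is comparable to $M$, and the claim follows. ∎

**Remark 5.2 (networks of $M$ agents).** A symmetric $M\times M$ matrix with absolute row sums at most one defines a step graphon in $\mathcal G_M$ on $M$ equal intervals. The exponent $\gamma$ is sharp within this subclass too.

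To see this, choose $\delta\in(0,1)$ so that $(1-\delta)\Omega$ still meets $\Sigma$, and take $f$ from Proposition 3.5 for that set. Form classes of $k_j=\lceil q^{n-j}/\delta\rceil$ agents. Give each pair of agents from classes $i$ and $j$ the weight $(1-\delta)\sqrt{N_{ij}N_{ji}/(k_ik_j)}$, and leave all remaining agents isolated.

On vectors that are constant on classes, this matrix acts with entries $(1-\delta)N_{ij}d_j/d_i$, where $d_j=\sqrt{k_j/|I_j|}$. Since $d_j/d_i\le\sqrt{1+\delta}$, its row sums are at most one. The classes contain $O(q^n)$ agents in total. Proposition 4.4(a), applied to $f((1-\delta)z)$, gives the lower bound as before.

### 5.2. The sharp growth under an $L^2$ bound

**Theorem 5.3.** *Let Assumptions 1 and 2 hold, and let $h>1$ and $\varepsilon>0$.*

(i) *There are $K,\lambda>0$ such that $\mathcal K_\infty(G,\lambda)\le Ke^{(c_*+\varepsilon)\ell(M)}$ for all $M\ge16$ and all $G\in\mathcal G_M$ with $\|G\|_{L^2}\le h$.*

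(ii) *There are nonnegative step graphons $G_M\in\mathcal G_M$, with all degrees equal to one and $\|G_M-1\|_{L^2}\to0$, such that $\mathcal K_\infty(G_M,0)\ge e^{(c_*-\varepsilon)\ell(M)}$ for all large $M$.*

*Proof.* (i) The set $U=U_0\cup r_*\mathbb D$ is admissible. Choose $r<r_*$ with $\log(1/r)<c_*+\varepsilon$. For small $\delta$, the set
$$V=\{|z|\le r\}\cup\{\operatorname{dist}(z,[-1,1])\le\delta\}$$
lies in $U$. Lemma 4.3 applies on $\partial V$. Cauchy's formula gives (3.6) for $p=\infty$, with $\kappa=Ke^{(c_*+\varepsilon)\ell(M)}$. Now apply Proposition 3.4.

(ii) If $c_*=0$, take $G_M\equiv1$. Otherwise choose $r\in(r_*,1)$ with $\log(1/r)>c_*-\varepsilon$. The disc $r\mathbb D$ meets $\Sigma$. Propositions 3.5 and 4.4(b), together with (4.2), give
$$\mathcal K_\infty(G_{n,\,n\log n},0)\ge c\,r^{-n}$$
for all $n$ in an infinite set with bounded gaps. Take the largest such $n$ with $(n\log n)^n\le M$. The graphon then lies in $\mathcal G_M$, and $n\sim\ell(M)$. By (4.3), its squared $L^2$ distance from $1$ is at most $4/\log n$. ∎

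### 5.3. Unbounded graphons

Let $G^{(n)}$ be the kernel of $\mathbf G^n$, and put
$$\operatorname{tail}(G)=\lim_{c\to\infty}\operatorname*{ess\,sup}_u\int_I\big(|G(u,v)|-c\big)_+dv .$$
This is finite exactly when the degrees are bounded. It vanishes when the rows of $G$ are uniformly integrable.

**Theorem 5.4.** *For a symmetric $G\in L^2(I\times I)$, the following are equivalent.*

(a) *For all dimensions and coefficients such that Assumption 1 holds and $\operatorname{sp}(\mathbf G)$ consists of regular points, there is $\lambda>0$ with $\mathcal K_\infty(G,\lambda)<\infty$.*

(b) *$\mathbf G$ is bounded on $L^\infty(I)$, and its spectrum there is contained in $\operatorname{sp}(\mathbf G)$.*

(c) *$\operatorname{tail}(G)<\infty$ and $\operatorname{tail}(G^{(n)})^{1/n}\to0$.*

The equivalence of (b) and (c) is a form of known formulas for the essential spectral radius on $L^1$ [19]. We include a direct proof.

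*Proof.* (b)⇒(a). Cover $\operatorname{sp}(\mathbf G)$ by finitely many discs that are centered on it and miss $\Sigma$. Their union $U$ is admissible. The holomorphic functional calculus on $L^\infty$ gives (3.6) for some compact $V\subset U$ and some finite $\kappa$. Apply Proposition 3.4.

(a)⇒(b). Take $d=2$, $m=1$, $A=-I_2$, $Q=I_2$ and $R=1$. Set all other coefficients except $\bar A,\tilde A$ to zero. Then a real $z$ is regular exactly when $A_z$ is Hurwitz.

Apply (a) with $\xi_2=0$ and let $T\to\infty$. This shows that $e^{tA_{\mathbf G}}$ decays exponentially on $L^\infty$. Integrating in time, $A_{\mathbf G}^{-1}$ is bounded on $L^\infty$. Given $z_0=\beta_1+i\beta_2\notin\operatorname{sp}(\mathbf G)$, use this for the two pencils
$$A_z=\begin{pmatrix}-1&z\\0&-1\end{pmatrix},\qquad A_z=\begin{pmatrix}-\beta_2^2&z-\beta_1\\\beta_1-z&-1\end{pmatrix}.$$
Both are Hurwitz on $\operatorname{sp}(\mathbf G)$. The inverse of the first has the entry $-z$, so $\mathbf G$ is bounded on $L^\infty$. The function
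$$\frac1{z-z_0}=\frac{z-\beta_1+i\beta_2}{(z-\beta_1)^2+\beta_2^2}$$
is a linear combination of entries of the inverse of the second. So $(\mathbf G-z_0)^{-1}$ is bounded on $L^\infty$.

(b)⇒(c). The norm of an integral operator on $L^\infty$ is the essential supremum of its degrees. Hence $\operatorname{tail}(G)<\infty$.

Take $\varepsilon>0$ with $\pm\varepsilon\notin\operatorname{sp}(\mathbf G)$, and let $\mathbf E$ be the spectral projection for $\{|z|>\varepsilon\}$. By Cauchy's formula, $\mathbf E$ is bounded on $L^\infty$ and $\|\mathbf G^n(1-\mathbf E)\|_{\infty\to\infty}\le K_\varepsilon\varepsilon^n$. The space $\mathbf EL^\infty$ is dense in the finite-dimensional space $\mathbf EL^2$, so the two coincide. Thus $\mathbf G^n\mathbf E$ has a bounded kernel, and $\operatorname{tail}(G^{(n)})\le K_\varepsilon\varepsilon^n$. Since $\varepsilon$ can be arbitrarily small, (c) follows.

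(c)⇒(b). The degrees are bounded, so $\mathbf G$ is bounded on $L^\infty$. Let $z\notin\operatorname{sp}(\mathbf G)$. Then $z\neq0$, because $\mathbf G$ is compact on $L^2$. Choose $n$ with $\operatorname{tail}(G^{(n)})<|z|^n$.

Truncation gives $G^{(n)}=G'+G''$, where $G'$ is bounded and $G''$ is symmetric with $\|\mathbf G''\|_{\infty\to\infty}<|z|^n$. The same Neumann series then inverts $z^n-\mathbf G''$ on $L^2$ and on $L^\infty$. If $\phi\in L^2$ and $\psi=(z-\mathbf G)\phi\in L^\infty$, then
$$(z^n-\mathbf G'')\phi=\mathbf G'\phi+\sum_{k=0}^{n-1}z^{n-1-k}\mathbf G^k\psi\in L^\infty.$$
Hence $\phi\in L^\infty$, and $z-\mathbf G$ is bijective on $L^\infty$. ∎

## 6. A scalar example

Take $d=m=1$, $B=Q=R=\sigma=1$ and $\check Q=k^2$ with $k>0$. Set all other coefficients to zero, so that the agents interact only through the cost. Assumptions 1 and 2 hold. The positivity required in [3] also holds on every graphon, since the operator $\boldsymbol\Lambda$ of that paper is $(1+k^2\mathbf G^2)^{1/2}-1\ge0$.

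Put $\omega^2=1+k^2z^2$. The eigenvalues of $H(z)$ are $\pm\omega$, and
$$\mathcal X_T(z)=\cosh(T\omega),\qquad\Phi_T^x(t,z)=\frac{\cosh((T-t)\omega)}{\cosh(T\omega)}.$$
Therefore $\Sigma=\{iy:y\in\mathbb R,\ |y|\ge1/k\}$.

For $k\le1$ we get $p_*=\infty$ and $c_*=0$. For $k>1$ we get $c_*=\log k$, and $p_*$ is the solution of
$$\max_{s\ge0}\frac{\sinh((1-2/p_*)s)}{\cosh s}=\frac1k .$$
The left side increases continuously and strictly from $0$ to $1$ as $p_*$ runs from $2$ to $\infty$. So every worst-agent exponent $1/p_*\in[0,1/2)$ occurs. For $p_*=4$, the substitution $y=\sinh(s/2)$ turns the left side into $\max_y y/(1+2y^2)=1/\sqrt8$. This is the example of the introduction.

On an unbounded graphon, uniform bounds can fail already at a finite horizon.

**Proposition 6.1.** *Let $k>1$ and $T_c=\pi/(2\sqrt{k^2-1})$. For every nondecreasing $\Psi:[0,\infty)\to[0,\infty)$, there is a graphon $G\ge0$, with all degrees equal to one and $\iint\Psi(G)<\infty$, for which the scalar problem has the following properties.*

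- *If $T<T_c$, the optimal mean state is bounded on $[0,T]\times I$ for every bounded deterministic initial state.*
- *If $T\ge T_c$, there is a bounded deterministic initial state with $\mathbb EX_T(T)\notin L^\infty(I)$.*

*Proof.* We may assume $\Psi(x)\ge x^2$. Choose positive numbers $e_1>e_2>\cdots$, decreasing so fast that
$$e_0:=1-2\sum_{j\ge1}e_j>0,\qquad\frac{e_{j+1}}{e_j}\to0,\qquad\sum_{j\ge2}\Psi(1/e_{j-1})\,e_j<\infty.$$
Partition $I$ into intervals with $|I_j|=e_{j-1}+e_j$ for $j\ge1$. Put $G=e_0/|I_1|^2$ on $I_1\times I_1$, and $G=e_j/(|I_j||I_{j+1}|)$ on $I_j\times I_{j+1}$ and its transpose. Put $G=0$ elsewhere.

All degrees equal one. The set $I_j\times I_{j+1}$ has measure at most $2e_j$, and $G\le1/e_{j-1}$ on it. Hence $\iint\Psi(G)<\infty$.

The closed span of the functions $\mathbf 1_{I_j}/|I_j|$ in $L^1(I)$ is a copy of $\ell^1$. On it, $\mathbf G$ is a compact perturbation of the backward shift. For $|z|<1$, the restriction of $\mathbf G-z$ therefore has Fredholm index one, so it has a nonzero kernel. By duality, the spectrum of the contraction $\mathbf G$ on $L^\infty$ is $\overline{\mathbb D}$.

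The zeros of the entire function $\mathcal X_T$ nearest to the origin are $\pm\frac ik\sqrt{1+\pi^2/(4T^2)}$. They lie in $\overline{\mathbb D}$ exactly when $T\ge T_c$. By the spectral mapping theorem, $\mathcal X_T(\mathbf G)$ is invertible on $L^\infty$ exactly when $T<T_c$. The formula for $\Phi^x_T$ then proves the first claim.

For $T\ge T_c$, the operator $\mathcal X_T(\mathbf G)$ is still injective, being invertible on $L^2$. So it is not onto $L^\infty$. Choose a real bounded $\xi$ outside its range. Then $\mathbb EX_T(T)=\mathcal X_T(\mathbf G)^{-1}\xi$ is unbounded. ∎

**Remark 6.2.** The dependence of graph spectra on $p$ is a known phenomenon; see [2]. The dichotomy at $T_c$ uses only that the $L^\infty$ spectrum is $\overline{\mathbb D}$. It therefore also holds for the Gaussian copula density with any correlation in $(0,1)$. That graphon is the Mehler kernel transported to $I$, and every point of the open left half-plane is an $L^1$ eigenvalue of the Ornstein–Uhlenbeck generator [6].
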